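# On the Ordering of the Equations in Matrix Scaling

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The balancing (Sinkhorn) method scales a positive matrix by normalizing first all rows and then all columns. If the one redundant equation is deleted, a theorem of Varga shows that no other cyclic ordering is asymptotically faster. We prove that this fails by an unbounded factor when all equations are kept. There are positive doubly stochastic matrices for which the usual ordering has convergence factor $\cos^2\Psi$ arbitrarily close to one, while a fixed interleaving of the same normalizations has convergence factor exactly $1/4$. We also determine how soon a gain can appear in the linearized iteration without relaxation. For small $\Psi$, no ordering gains a fixed factor $\gamma>1$ in the worst-case error reduction before $\exp(c/\Psi)$ sweeps, whatever the size of the matrix. For $1<\gamma<2$ this bound is sharp apart from the constant $c$.

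## 1. INTRODUCTION

We consider the entropy problem with transportation constraints,

$$\min\sum_{i,j}x_{ij}\ln\frac{x_{ij}}{u_{ij}}\qquad\text{subject to}\quad \sum_j x_{ij}=b_i',\quad \sum_i x_{ij}=b_j'',\quad x_{ij}\ge0. \tag{1.1}$$

All data are positive, $\sum b_i'=\sum b_j''$, and there are at least two rows and two columns. We denote the number of equations by $m$ and the solution by $X$. Every positive matrix is the solution of such a problem.

The balancing method starts from $\{u_{ij}\}$ and visits the equations in a fixed cyclic order, each time rescaling one row or column so that its equation holds. One pass through the equations is a *sweep*. In the *standard ordering* all rows precede all columns. Elfving [3] showed that the convergence factor is then $\cos^2\Psi$, where $\cos\Psi$ is the second singular value of $D_{b'}^{-1/2}XD_{b''}^{-1/2}$ and $0<\Psi\le\pi/2$. Here $D_b=\operatorname{diag}(b)$. With the best relaxation parameter the factor becomes $(1-\sin\Psi)/(1+\sin\Psi)$.

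Elfving also notes that the factor depends on the ordering, and reports that deleting the redundant equation slows the method down. We show that these two observations are connected. After the deletion the standard ordering is optimal, by a theorem of Varga [15]. Without the deletion it can be arbitrarily far from optimal.

For an ordering $\pi$, let $Q_\pi$ be the linearization at $X$ of one sweep without relaxation (see Sec. 2), and let $\sigma_\pi$ be its spectral radius. For a square matrix of even order, the *interleaved ordering* takes the first half of the rows, the first half of the columns, the remaining rows, and the remaining columns.

**THEOREM 1.** *For every $\varepsilon>0$ there is a positive doubly stochastic matrix $X$ of even order such that $\cos^2\Psi>1-\varepsilon$, while $\sigma_\pi=1/4$ for the interleaved ordering.*

On these matrices the standard ordering has convergence factor above $1-2\sqrt\varepsilon$ even with optimal relaxation. The matrices are very large, and the next result shows that they have to be.

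**THEOREM 2.** *Put $\ell=\lceil\log_2m\rceil$. If $\ell\sin\Psi<1$, then for every ordering*

$$1-\sigma_\pi\le\frac{\sin^2\Psi}{1-\ell\sin\Psi}.$$

There is a second obstacle, which does not depend on the size. For $\gamma>1$ and $0<\theta<\pi/2$, let $k_\gamma(\theta)$ be the least $k\ge1$ such that

$$\|Q_\pi^k\|_2\le(\cos^2\theta)^{\gamma k} \tag{1.2}$$

for some positive $X$ with $\Psi\le\theta$ and some ordering $\pi$. The standard ordering needs at least $\gamma k$ sweeps to reach the right hand side of (1.2).

**THEOREM 3.** *For every $\gamma>1$ there is a $c>0$ such that $\exp(c/\theta)\le k_\gamma(\theta)<\infty$ for all small $\theta$. If $1<\gamma<2$, there is also a $C$ such that $k_\gamma(\theta)\le\exp(C/\theta)$ for all small $\theta$.*

We do not claim that $1/4$ is the least possible constant in Theorem 1, and we leave open the growth of $k_\gamma$ for $\gamma\ge2$.

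In Sec. 2 we derive the iteration matrix and discuss earlier work. Section 3 reduces the interleaved ordering to a cubic matrix polynomial. In Sec. 4 zeros of its determinant are removed by arbitrarily weak couplings. In Sec. 5 this is done within the class of positive matrices, which proves Theorem 1. The lower bounds are proved in Sec. 6, and the upper bound of Theorem 3 in Sec. 7.

## 2. THE ITERATION MATRIX

Norms are Euclidean, and real operators are extended to complex vectors when needed. We write $T_s=(T+T^T)/2$ and $T_a=(T-T^T)/2$, and we let $w(T)$ be the largest eigenvalue of $T_s$.

To the equation for row $i$ assign the array with entries $(X_{ij}/b_i')^{1/2}$ in that row and zeros elsewhere. To column $j$ assign similarly the entries $-(X_{ij}/b_j'')^{1/2}$. Number these unit vectors $a_1,\dots,a_m$ according to $\pi$, let $A$ have the rows $a_\nu^T$, and let $\mathcal R$ be the range of $A^T$. Then

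$$AA^T=I-B,\qquad B=L+L^T,$$

with $L$ nonnegative and strictly lower triangular. We have $\|B\|=1$, the eigenvalue $1$ of $B$ is simple, and the next eigenvalue is $\cos\Psi$.

The error $\{X_{ij}^{1/2}\ln(x_{ij}/X_{ij})\}$ of an iterate lies in $\mathcal R$. To first order, the $\nu$th normalization multiplies it by $I-a_\nu a_\nu^T$; cf. [3, Lemma 3]. Thus, as an operator on $\mathcal R$,

$$Q=Q_\pi=(I-a_ma_m^T)\cdots(I-a_1a_1^T)=I-A^T(I-L)^{-1}A. \tag{2.1}$$

For the last equality, note that the multiples $y_\nu a_\nu$ subtracted in turn from a vector $v$ satisfy $y=Av+Ly$.

Clearly $\|Q\|\le1$. A vector fixed by $Q$ is orthogonal to all $a_\nu$, so $I-Q$ is invertible on $\mathcal R$. With the Gauss-Seidel matrix $G=(I-L)^{-1}L^T$ we have

$$QA^T=A^TG,\qquad I-L-zL^T=(I-L)(I-zG). \tag{2.2}$$

The eigenvalues of $Q$ are therefore those of $G$, except for the eigenvalue $1$ belonging to the nullspace of $A^T$.

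REMARK 1. Varga [15] proved the following. If a Jacobi matrix $B'$ is symmetric, nonnegative and irreducible, with zero diagonal and spectral radius $\beta<1$, then the Gauss-Seidel factor is at least $\beta^2$ in every ordering, with equality for two-cyclic consistent orderings. Deleting one equation of (1.1) gives such a $B'$, and $\beta\ge\cos\Psi$ by interlacing. Hence, for the matrices of Theorem 1, deleting *any one* equation raises the factor from $1/4$ to more than $1-\varepsilon$, and no reordering repairs this.

We close the section with some background. Varga's paper settled a conjecture of Young on the optimality of consistent orderings. Later rate analyses of Sinkhorn's method and its overrelaxation [8, 9, 14] concern the standard ordering. For nonsymmetric singular $M$-matrices the ordering can decide whether the iteration converges at all [13]. For general semidefinite systems, Oswald and Zhou [11] give upper bounds for fixed, random and well chosen orderings. They also give an example in which the given ordering is slow because $\|AA^T\|$ is large. In our setting the system is symmetric and two-cyclic, $\|AA^T\|=2$, and the slow ordering is the consistent one. We know of no earlier unbounded gain, and no bound like Theorem 3, in this setting.

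Several tools are borrowed. That small perturbations in high dimension can remove eigenvalues is familiar from Herrero's work [4] and from the pseudospectra of Toeplitz matrices [12]. The splitting of a shift register into paths underlies the spectrum of de Bruijn graphs [2]. The triangular matrix in Sec. 7 and the logarithmic estimate in the proof of Theorem 2 go back to Kahan [6, 7]; see also [11].

## 3. MATRICES WITH CYCLIC BLOCK STRUCTURE

Let $P$ be positive and doubly stochastic, of order $n\ge2$. We regard it as an operator on functions on an $n$-point set with the uniform probability. Let $E$ be the space of functions of mean zero, and let $M$ be the restriction of $P$ to $E$. Put

$$X=\frac12\begin{bmatrix}P&P^T\\P^T&P\end{bmatrix},\qquad F_M(\zeta)=I-\tfrac12\left(\zeta^3M+\zeta M^T\right). \tag{3.1}$$

The notation $F_M$ will be used for any real operator $M$.

**LEMMA 1.** *For the matrix (3.1), $\cos\Psi\ge w(M)$. In the interleaved ordering $Q$ is an orthogonal sum $Q_0\oplus Q_1$, where $Q_0$ has order three, does not depend on $P$, and has spectral radius $1/4$. If $r>1$ and $\|F_M(\zeta)^{-1}\|\le\Lambda$ for $|\zeta|\le r$, then*

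$$\|Q_1^k\|\le\frac{2r^3\Lambda}{1-r^{-4}}\;r^{-4k},\qquad k\ge0. \tag{3.2}$$

*Proof.* For $f\in E$, the matrix $X$ maps $(f,f)$ to $(M_sf,M_sf)$. This gives the first claim.

Partition $I-L-zL^T$ according to the four groups of equations. For $j=1,2,3$, block $(j,j+1)$ is $-zP/2$ and block $(j+1,j)$ is $-P^T/2$. Block $(4,1)$ is $-P/2$ and block $(1,4)$ is $-zP^T/2$. Put $z=\zeta^4\ne0$ and multiply block $(j,j')$ by $\zeta^{j-j'}$. This similarity produces a block circulant, which is unitarily similar to

$$F_P(\zeta)\oplus F_P(i\zeta)\oplus F_P(-\zeta)\oplus F_P(-i\zeta). \tag{3.3}$$

Let $V_0$ consist of the vectors that are constant on each group, and let $V_1=V_0^\perp$. Both spaces are invariant under $L$ and $L^T$. Hence $A^TV_0$ and $A^TV_1$ are orthogonal and invariant under $Q$, which defines $Q_0$ and $Q_1$. On the constants,

$$F_P(\zeta)=\tfrac12(1-\zeta)(\zeta^2+\zeta+2).$$

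The zeros other than $1$ have modulus $\sqrt2$ and correspond to $|z|=4$. By (2.2), $Q_0$ has spectral radius $1/4$.

On $V_1$, (3.3) shows that

$$(I-L-zL^T)^{-1}=\sum_k z^kG^k(I-L)^{-1}$$

is holomorphic for $|z|\le r^4$ and has norm at most $r^3\Lambda$ on $|z|=r^4$. In particular $Q_1^k\to0$. Since $Q^k-Q^{k+1}=A^TG^k(I-L)^{-1}A$ and $\|A\|^2\le2$, Cauchy's estimate gives $\|Q_1^k-Q_1^{k+1}\|\le2r^3\Lambda r^{-4k}$. Summation yields (3.2). ■

We must therefore make $F_M$ invertible on a large disc while keeping $w(M)$ close to one.

## 4. REMOVING ZEROS BY WEAK COUPLINGS

Signs of matrix entries are unrestricted in this section. Fix $0<\rho<1$. On the star-shaped domain $\mathcal D=\{\zeta:\rho^2\zeta^4\notin[1,\infty)\}$ define, with the principal square root,

$$y=\rho\zeta^2,\qquad h=\frac1{\sqrt{1-y^2}},\qquad q=\frac{y}{1+\sqrt{1-y^2}},\qquad t=\zeta q,\qquad \tilde t=\frac q\zeta .$$

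These functions are holomorphic, and $q$ is the solution of $y(1+q^2)=2q$ with $|q|<1$. The only zero of $t$ is a triple zero at the origin. Considering $|\zeta|\le1$ and $|\zeta|\ge1$ separately, we see that $|\tilde t|\le1$. Since $d\ln q/d\ln y=h$ has positive real part, $|q|$ and $|t|$ increase strictly along rays from the origin.

For $0<s<\rho^{-1/2}$ put

$$K_s=\{\zeta\in\mathcal D:|t|\le s\},\qquad O_s=\{\zeta\in\mathcal D:|t|<s\},\qquad p(\zeta,\lambda)=\zeta^3+\lambda^2\zeta-\frac{2\lambda}\rho .$$

A function is called *real* if $f(\bar\zeta)=\overline{f(\zeta)}$. The second part of the next lemma is a variant of the classical Jacobi series.

**LEMMA 2.** *Let $0<s<\rho^{-1/2}$.*

(i) *For $|\lambda|\le s$, we have $p(\zeta,\lambda)=0$ if and only if $\zeta\in\mathcal D$ and $t(\zeta)=\lambda$. The set $K_s$ is compact, and $O_s$ is a star-shaped domain bounded by a smooth Jordan curve.*

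(ii) *Every $f$ holomorphic in $O_s$ has a locally uniformly convergent expansion*

$$f=\sum_{k\ge0}\left(f_{0k}+f_{1k}\zeta+f_{2k}\zeta^2\right)t^k. \tag{4.1}$$

*The coefficients are linear in $f$, are real if $f$ is real, and satisfy $|f_{jk}|\le C s_1^{-k}\max_{K_{s_2}}|f|$ for $0<s_1<s_2<s$, with $C=C(\rho,s_1,s_2)$.*

*Proof.* The equation for $q$ gives $p(\zeta,t(\zeta))=0$. Conversely, let $p(\zeta,\lambda)=0$. If $\lambda=0$, then $\zeta=0$. Otherwise $v=\lambda/\zeta$ satisfies

$$\rho\zeta^2(1+v^2)=2v,\qquad \rho\lambda^2(1+v^2)=2v^3.$$

Since $\rho|\lambda|^2<1$, the second equation forces $|v|<1$. The first then shows that $\zeta\in\mathcal D$ and $v=q$. Compactness of $K_s$ follows because $p$ is monic in $\zeta$. Each ray therefore crosses $|t|=s$ exactly once, and transversally. This proves (i).

For $t=t(\zeta)$ we have $p(z,t)=(z-\zeta)(z^2+t^2+z\zeta+\zeta^2)$. Cauchy's formula on $\partial O_{s_2}$ therefore gives $f=\sum_{j=0}^2\zeta^jf_j(t)$ in $O_{s_2}$, where

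$$(f_0,f_1,f_2)(\lambda)=\frac1{2\pi i}\oint\frac{(z^2+\lambda^2,\;z,\;1)}{p(z,\lambda)}\,f(z)\,dz .$$

By (i) these functions are holomorphic for $|\lambda|<s_2$ and do not change when $s_2$ is increased. Their Taylor coefficients have the stated properties. ■

By a *shift matrix* we mean a square matrix with ones on the superdiagonal and zeros elsewhere.

**LEMMA 3.** *Let $M$ be a real square matrix with $F_M$ invertible on $K_1$. Let $1<s<\rho^{-1/2}$ and $\eta>0$. Then there is a real matrix*

$$\tilde M=\begin{bmatrix}M&C'\\C''&\rho J\end{bmatrix}$$

*such that $J$ is a direct sum of shift matrices, the absolute values of the entries of $C'$ and $C''$ have sum less than $\eta$, and $F_{\tilde M}$ is invertible on $K_s$.*

*Proof.* Fix $s'$ with $s<s'<\rho^{-1/2}$.

*Step 1. The effect of one block.* Let $J_N$ be the shift matrix of order $N$, with coordinate vectors $\xi_1,\dots,\xi_N$. For $\zeta\neq0$, the matrix $F_{\rho J_N}$ is obtained from $I-y(J_N+J_N^T)/2$ by multiplying entry $(i,j)$ by $\zeta^{j-i}$. It is therefore invertible on $\mathcal D$. By the usual formula for the inverse of a tridiagonal Toeplitz matrix, for $j=i+k$ the entries $(i,j)$ and $(j,i)$ of the inverse are $ht^k$ and $h\tilde t^k$ respectively, each multiplied by

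$$\frac{(1-q^{2i})(1-q^{2(N+1-j)})}{1-q^{2(N+1)}}.$$

This factor tends to one, uniformly on $K_{s'}$, as $i$ and $N-j$ tend to infinity.

Let $c$ be real, and put $u=|c|^{1/2}e_\mu$ and $v=\operatorname{sign}(c)|c|^{1/2}e_\nu$, where $e_\mu,e_\nu$ are coordinate vectors for $M$. Choose $\alpha,\beta\in\{1,3\}$. To $M\oplus\rho J_N$ add $u\xi_i^T$ if $\alpha=3$, and its transpose if $\alpha=1$. Add also $\xi_jv^T$ if $\beta=3$, and its transpose if $\beta=1$. The off-diagonal blocks of $F$ become

$$-\tfrac12\left(\zeta^\alpha u\xi_i^T+\zeta^{4-\beta}v\xi_j^T\right)\qquad\text{and}\qquad-\tfrac12\left(\zeta^{4-\alpha}\xi_iu^T+\zeta^\beta\xi_jv^T\right).$$

Now take a finite family $c=\{c_{\kappa k\mu\nu}\}$, where $\kappa=\alpha+\beta\in\{2,4,6\}$ and $k\ge0$, and use a separate shift block for each member. As the blocks grow, their Schur complement in $F_{\tilde M}$ tends uniformly on $K_{s'}$ to $F_M-\Sigma_+(c)-\Sigma_-(c)$, where

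$$\Sigma_+(c)=\frac h4\sum c_{\kappa k\mu\nu}\,\zeta^\kappa t^k\,e_\mu e_\nu^T,$$

$$\Sigma_-(c)=\frac h4\sum\left[c_{\kappa k\mu\nu}\,\zeta^{8-\kappa}\tilde t^k\,e_\nu e_\mu^T+|c_{\kappa k\mu\nu}|\,\zeta^4\left(e_\mu e_\mu^T+e_\nu e_\nu^T\right)\right].$$

The couplings have total size at most $2\sum|c_{\kappa k\mu\nu}|^{1/2}$. Since $|\tilde t|\le1$,

$$\max_{K_{s'}}\|\Sigma_-(c)\|\le C\sum|c_{\kappa k\mu\nu}|. \tag{4.2}$$

In contrast, weak couplings can make $\Sigma_+$ large outside $K_1$.

*Step 2. Choice of $\Sigma_+$ for a given value $\psi$ of $\Sigma_-$.* Choose $1<s_1<s_2<s_0<s'$ with $F_M$ invertible on $K_{s_0}$, and choose $\delta>0$ with $2\delta\|F_M^{-1}\|\le1$ there. Let $\mathcal B$ be the set of real holomorphic matrix functions on $O_{s'}$ with norm at most $\delta$. By Montel's theorem this convex set is compact under locally uniform convergence.

For $\psi\in\mathcal B$ put $\Phi=F_M-\psi$ and $\Theta=\Phi^{-1}\Phi'$. The function $\Theta$ is holomorphic and bounded in $O_{s_0}$, uniformly in $\psi$. Let $\Theta_l$ be the sum of the terms with $k<l$ in its expansion (4.1). This sum is holomorphic in the simply connected domain $\mathcal D$. Hence the solution of

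$$Y_l'=Y_l\Theta_l,\qquad Y_l(0)=\Phi(0),$$

is real, holomorphic and *invertible throughout $\mathcal D$*. In $O_{s_0}$,

$$(Y_l\Phi^{-1})'=(Y_l\Phi^{-1})\,\Phi(\Theta_l-\Theta)\Phi^{-1}.$$

Lemma 2 and Gronwall's inequality along rays show that $Y_l\to\Phi$ on $K_{s_2}$, uniformly in $\zeta$ and $\psi$. The same equation gives $Y_l-\Phi=O(\zeta^{3l+1})$ at the origin. Thus for $l\ge2$ the function

$$f=\frac{4(\Phi-Y_l)}{h\zeta^2t}$$

is holomorphic in $O_{s'}$. By the maximum principle it tends to zero on $K_{s_2}$, uniformly in $\psi$.

Expand $f$ by (4.1) and multiply by $h\zeta^2t/4$. The powers $\zeta^2$ and $\zeta^4$ are of the form allowed in $\Sigma_+$. The power $\zeta^3$ is eliminated by the identity

$$\zeta^3t=\frac\rho2\left(\zeta^6+\zeta^4t^2\right),$$

which follows from $p(\zeta,t)=0$. We obtain an infinite real family $c(\psi)$ with

$$\Sigma_+(c(\psi))=F_M-\psi-Y_l\quad\text{in }O_{s'},\qquad |c_{\kappa k\mu\nu}(\psi)|\le\varepsilon_l\,s_1^{-k}. \tag{4.3}$$

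The series converges locally uniformly in $O_{s'}$, and $\varepsilon_l\to0$ independently of $\psi$. For fixed $l$, each coefficient depends continuously on $\psi$.

*Step 3. A fixed point.* By (4.2) and (4.3) we may fix $l$ so large that, for all $\psi\in\mathcal B$,

$$\Sigma_-(c(\psi))\in\mathcal B\qquad\text{and}\qquad 2\sum|c_{\kappa k\mu\nu}(\psi)|^{1/2}<\eta .$$

The map $\psi\mapsto\Sigma_-(c(\psi))$ is continuous, because its series converges uniformly in $\psi$. By the Schauder-Tychonoff theorem it has a fixed point. For the corresponding family, (4.3) reads

$$F_M-\Sigma_+(c)-\Sigma_-(c)=Y_l .$$

Now $Y_l$ is invertible on the compact set $K_s\subset O_{s'}$. Invertibility there is preserved if we keep only sufficiently many members of $c$ and then use sufficiently long blocks in Step 1. ■

## 5. POSITIVE DOUBLY STOCHASTIC EXAMPLES

We now realize Lemma 3 with positive matrices. This introduces further eigenvalues, but they are harmless.

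**LEMMA 4.** *Let $P$ be positive and doubly stochastic, with $F_M$ invertible on $K_1$, and let $1<s<\rho^{-1/2}$. Then there is a positive doubly stochastic $P'$ whose mean zero part $M'$ has $w(M')\ge w(M)$ and $F_{M'}$ invertible on $K_s$.*

*Proof.* Let $P$ act on functions on the $n$-point set $\Omega$. Represent $M$ in an orthonormal basis $\{\varphi_\mu\}$ of $E$, and note that $|\varphi_\mu|\le\sqrt n$. Apply Lemma 3 with $\eta=(1-\rho)\sqrt n\,\min P_{ij}$.

Let $\mathcal I$ index the rows of $J$, and consider the cube $\{-1,1\}^{\mathcal I}$ with coordinate functions $\xi_i$. Define a random move as follows. Within each block of $J$, every sign is moved one place forward, the last sign is discarded, and the first is drawn independently and uniformly. The transition matrix $S$ of this move is doubly stochastic.

The products $\prod_{i\in\mathcal A}\xi_i$, $\mathcal A\subset\mathcal I$, form an orthonormal basis. The operator $S$ annihilates such a product if $\mathcal A$ contains the first index of a block. Otherwise it lowers all the indices by one. Hence $S$ acts as $J$ on $E_1=\operatorname{span}\{\xi_i\}$, and as a direct sum of shift matrices on the span of the products of two or more coordinates.

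Let $\Pi$ be the averaging operator on the cube. On $\Omega\times\{-1,1\}^{\mathcal I}$ put

$$P'=P\otimes\bigl(\rho S+(1-\rho)\Pi\bigr)+\Delta ,$$

where $\Delta$ acts as $\begin{bmatrix}0&C'\\C''&0\end{bmatrix}$ on $(E\otimes1)\oplus(1\otimes E_1)$ and as zero on the orthogonal complement. Both $\Delta$ and $\Delta^T$ annihilate constants, so $P'$ has unit row and column sums. With respect to the uniform probability, the kernel of $\Delta$ has modulus less than $\eta\sqrt n$. The kernel of the first term is at least $(1-\rho)n\min P_{ij}=\eta\sqrt n$. Thus $P'$ is positive.

The operator $M'$ is an orthogonal sum of $\tilde M$ and of operators $\rho H\otimes J_N$, with $H=1$ or $H=M$. As in Step 1 above, for $\zeta\ne0$ the matrix $F_{\rho H\otimes J_N}(\zeta)$ is similar to $I-y(H\otimes J_N)_s$. Since $(H\otimes J_N)_s$ is a symmetric contraction, this is invertible on $\mathcal D$. Hence $F_{M'}$ is invertible on $K_s$. Finally, $M$ is a compression of $M'$, so $w(M')\ge w(M)$. ■

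*Proof of Theorem 1.* We now display the dependence on $\rho$. Fix $c\in(0,1)$ with $c^2>1-\varepsilon$. Call $\rho\in(0,1)$ *admissible* if some positive doubly stochastic $P$ has $w(M)\ge c$ and $F_M$ invertible on $K_1(\rho)$.

Every $\rho\in(c,1)$ is admissible. Indeed, take

$$P=\frac12\begin{bmatrix}1+c&1-c\\1-c&1+c\end{bmatrix},\qquad M=c .$$

A zero of $F_M$ satisfies $\zeta^3+\zeta-2/c=0$, so $t_c(\zeta)=1$ by Lemma 2(i). Since $|q|$ increases along rays, either $\zeta\notin\mathcal D(\rho)$ or $|t_\rho(\zeta)|>1$.

Let $\rho_*$ be the infimum of the admissible numbers, and suppose that $\rho_*>0$. Fix $s$ with $1<s<\rho_*^{-1/2}$. For all $\rho,\rho'$ sufficiently close to $\rho_*$ we have

$$s<\rho^{-1/2}\qquad\text{and}\qquad K_1(\rho')\subset K_s(\rho).$$

To see this, note that by Lemma 2(i) and continuity of roots, $K_1(\rho')$ lies in any prescribed neighborhood of $K_1(\rho_*)$ when $\rho'$ is close to $\rho_*$. Moreover the conditions $\zeta\in\mathcal D(\rho)$, $|t_\rho(\zeta)|<s$ define an open set of pairs $(\rho,\zeta)$, which contains $\{\rho_*\}\times K_1(\rho_*)$. Now take $\rho$ admissible and $\rho'<\rho_*$. Lemma 4 shows that $\rho'$ is admissible, a contradiction. Thus $\rho_*=0$.

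Given $r>\sqrt2$, choose an admissible $\rho<r^{-2}$. Since $|t|\le|\zeta|$, the disc $|\zeta|\le r$ lies in $K_r(\rho)$. Lemma 4 gives a $P'$ with $w(M')\ge c$ and $F_{M'}$ invertible on this disc. By Lemma 1, the corresponding $X$ has $\cos\Psi\ge c$, and $Q_1$ has spectral radius at most $r^{-4}<1/4$. Hence $\sigma_\pi=1/4$. ■

REMARK 2. The theorem also describes the nonlinear method. The iterates $X^{(k)}$ converge from every positive matrix diagonally equivalent to $X$ [1]. By the linear convergence theorem [10, Chapter 10], the interleaved ordering then has $\limsup\|X^{(k)}-X\|^{1/k}\le1/4$.

REMARK 3. Osborne's method for balancing $V$ in the $l_1$-norm is cyclic coordinate minimization of $\sum v_{ij}\exp(\beta_i-\beta_j)$. For $V=\begin{bmatrix}0&X\\X^T&0\end{bmatrix}$, with $X$ as above, the Hessian at the solution is $2(I-B)$. Thus two cyclic orderings of Osborne's method, on any matrix positively diagonally similar to $V$, have the factors $1/4$ and $\cos^2\Psi>1-\varepsilon$.

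## 6. LOWER BOUNDS FOR ARBITRARY ORDERINGS

Let $X$ and $\pi$ be arbitrary. Put $T=(I-Q)^{-1}$ on $\mathcal R$, and $\tau=w(T)$. Both lower bounds rest on the fact that $T$ is nearly symmetric.

**LEMMA 5.** $\tau\ge1/\sin^2\Psi$ *and* $\|T_a\|\le\sqrt\tau$.

*Proof.* Let $v$ be a complex unit vector in $\mathcal R$, and put $y=(I-L)^{-1}ATv$. By (2.1), $v=A^Ty$. Hence

$$v^*Tv=\|y\|^2-y^*Ly,\qquad 1=\|y\|^2-2\operatorname{Re}y^*Ly,$$

and so $\operatorname{Re}v^*Tv=(\|y\|^2+1)/2$. Since $L\ge0$ and $\|B\|=1$, we have $|y^*Ly|\le\|y\|^2/2$. Therefore

$$(\operatorname{Im}v^*Tv)^2\le\frac{\|y\|^4-(\|y\|^2-1)^2}4\le\operatorname{Re}v^*Tv\le\tau ,$$

which proves the second claim.

For the first, take $v=A^Tf/\sqrt{1-\cos\Psi}$, where $f$ is a unit eigenvector of $B$ for $\cos\Psi$. Then $y-f/\sqrt{1-\cos\Psi}$ lies in the nullspace of $A^T$, which is orthogonal to $f$. Thus $\|y\|^2\ge1/(1-\cos\Psi)$, and

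$$\tau\ge\frac12\left(\frac1{1-\cos\Psi}+\frac1{1+\cos\Psi}\right)=\frac1{\sin^2\Psi}.\qquad■$$

*Proof of Theorem 2.* Choose a unitary basis in which $T$ is upper triangular. In this basis the Hermitian part $T_s$ and the skew-Hermitian part $T_a$ agree above the diagonal. Repeated halving of the index set writes the off-diagonal part of $T_s$ as a sum of at most $\ell$ matrices. Each of them is a direct sum of zero blocks and blocks $\begin{bmatrix}0&Z\\Z^*&0\end{bmatrix}$, with $Z$ a submatrix of $T_a$. Each therefore has norm at most $\sqrt\tau$.

It follows that some eigenvalue $\mu$ of $T$ satisfies

$$\operatorname{Re}\mu\ge\tau-\ell\sqrt\tau\ge\frac{1-\ell\sin\Psi}{\sin^2\Psi}.$$

Since $1-1/\mu$ is an eigenvalue of $Q$, we have $\sigma_\pi\ge1-1/|\mu|$. ■

*Proof of the first part of Theorem 3.* Theorem 1 and the spectral radius formula show that $k_\gamma(\theta)$ is finite whenever $\cos^{2\gamma}\theta>1/4$.

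Suppose that $\Psi\le\theta$ and that (1.2) holds. Put $\beta=(1+\gamma)/2$ and $r=1-\beta/\tau$. For small $\theta$, Lemma 5 gives $r\ge1/2$ and

$$\cos^{2\gamma}\theta\le1-\beta\sin^2\theta\le r.$$

Thus $\|Q^k\|\le r^k$. Since $\|Q\|\le1$, it follows that $\|Q^j\|\le2^kr^j$ for all $j$.

Put $\mu_0=\tau(1+1/\beta)/2$. For $\operatorname{Re}\mu\ge\mu_0$, the identity

$$(\mu I-T)^{-1}=\mu^{-1}(I-Q)\bigl((1-1/\mu)I-Q\bigr)^{-1}$$

and the Neumann series give

$$\|(\mu I-T)^{-1}\|\le\frac{2^{k+1}}{\beta|\mu|/\tau-1}\le\frac{2^{k+2}}{\beta-1}.$$

Consider the subharmonic function $g(\mu)=\ln\left(2\sqrt\tau\,\|(\mu I-T)^{-1}\|\right)$ on the half strip $\operatorname{Re}\mu\ge\mu_0$, $|\operatorname{Im}\mu|\le3\sqrt\tau$. On the vertical side,

$$g\le g_0:=\ln\frac{2^{k+3}\sqrt\tau}{\beta-1},$$

and $g_0>0$ for small $\theta$. On the horizontal sides $g\le0$, because $\|T_a\|\le\sqrt\tau$. Also $g\le0$ near infinity. Since $\cos(\pi/3)=1/2$, the maximum principle gives

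$$g(\mu)\le2g_0\operatorname{Re}\exp\left(-\frac{\pi(\mu-\mu_0)}{9\sqrt\tau}\right).$$

On the other hand, a unit eigenvector $v$ of $T_s$ for $\tau$ has $\|(\tau I-T)v\|\le\sqrt\tau$, so that $g(\tau)\ge\ln2$. We conclude that

$$\ln\frac{2^{k+3}\sqrt\tau}{\beta-1}\ \ge\ \frac{\ln2}2\,\exp\left(\frac{\pi(\beta-1)}{18\beta}\sqrt\tau\right).$$

As $\sqrt\tau\ge1/\theta$, this gives $k\ge\exp(c/\theta)$ for small $\theta$, with $c>0$ depending only on $\gamma$. ■

## 7. SHARPNESS OF THE BOUND ON THE NUMBER OF SWEEPS

It remains to prove the upper bound in Theorem 3. Fix $1<\gamma<\beta<2$, and put

$$x=\theta^2/4,\qquad r=1+\beta x.$$

Below, $c$ and $C$ denote positive constants depending only on $\gamma$ and $\beta$. We again begin with a matrix of unrestricted signs.

**LEMMA 6.** *For small $\theta$ there is a real matrix $H$ of order $N\le\exp(C/\theta)$ such that*

$$w(H)>\cos\theta,\qquad \frac{r^3+r}2\,\|H\|^2\le1-cx,\qquad \|F_H(\zeta)^{-1}\|\le\frac{C^N}x\quad(|\zeta|\le r).$$

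*Proof.* Choose $\eta\in(0,1/2)$ with $\beta<2(1-\eta)$. Let $\delta\in(0,1)$ be a constant to be fixed below, and put $N=\lceil\exp(1+\pi/(\delta\theta))\rceil$. The constants in the $O$-terms below are absolute.

Let $V$ be the strictly upper triangular matrix of order $N$ with $V_{ij}=1/(j-i)$ for $j>i$. Hilbert's inequality gives $\|V_a\|\le\pi/2$. Since $V\ge0$, we have $\|V_s\|=w(V)$, and the Rayleigh quotient of the constant vector gives $w(V)\ge\ln N-1$. Put

$$W=2I-\frac{1+\eta}{w(V)}\,V,\qquad Z=I-xW .$$

Then $W_s$ has least eigenvalue $1-\eta$, while $\|W_s\|\le4$ and $\|W_a\|\le\delta\theta$. For small $\theta$ it follows that $\|Z\|^2\le1-x$. The linear equation

$$H+H^TZ^2=2Z^3 \tag{7.1}$$

therefore has a unique real solution.

Write $H=I-2xW_s+\Delta$. Substitution in (7.1) gives

$$\Delta+\Delta^TZ^2=-4xW_a+O(x^2)=O(\delta x^{3/2}+x^2).$$

Hence $\Delta=O(\delta\sqrt x+x)$. Since $Z^2=I+O(x)$, we also get $\Delta+\Delta^T=O(x^{3/2})$. Consequently

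$$H_s=I-2xW_s+O(x^{3/2}),\qquad H^TH=I-4xW_s+O(\delta^2x+x^{3/2}).$$

The first relation gives $w(H)=1-2(1-\eta)x+O(x^{3/2})$, which exceeds $\cos\theta=1-2x+O(x^2)$. Further, $(r^3+r)/2=1+2\beta x+O(x^2)$ and $2\beta<4(1-\eta)$. The second relation thus gives the second claim, once $\delta$ is fixed sufficiently small.

With $Y=Z-H^T/2$, equation (7.1) says that $YZ^2=H/2$. Hence

$$F_H(\zeta)=\left(I+\zeta Y+\zeta^2YZ\right)(I-\zeta Z).$$

As $\theta\to0$, the first factor differs from $(1+\zeta/2+\zeta^2/2)I$ by $o(1)$ in norm. The zeros of this scalar have modulus $\sqrt2$, so the first factor has a uniformly bounded inverse for $|\zeta|\le r$. The second factor equals

$$\bigl(1-\zeta(1-2x)\bigr)I+\zeta x(W-2I).$$

Here the scalar has modulus at least $(2-\beta)x$, and $W-2I$ is nilpotent and bounded. The finite Neumann series gives the third claim. ■

*Proof of the second part of Theorem 3.* Give $\mathbb R^N$ the standard Gaussian measure, and consider the Mehler operator

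$$(\Gamma f)(\xi)=\mathbb E\,f\left(H^T\xi+(I-H^TH)^{1/2}\xi'\right),$$

where $\xi'$ is standard Gaussian. We use the following standard facts [5, Chapter 4]. The operator $\Gamma$ preserves constants and means. It leaves invariant each of the mutually orthogonal spaces of Hermite polynomials of degree $j$, and acts there as the $j$th symmetric tensor power of $H$. Since $\|H\|<1$, it is compact on $L^2$ and has a positive transition density.

Let $\Gamma_0$ be its restriction to functions of mean zero. Then $\Gamma_0$ is the orthogonal sum of $H$ and an operator of norm at most $\|H\|^2$. By Lemma 6,

$$w(\Gamma_0)>\cos\theta,\qquad\|F_{\Gamma_0}(\zeta)^{-1}\|\le C^N/x\quad(|\zeta|\le r). \tag{7.2}$$

Take an increasing sequence of finite partitions of $\mathbb R^N$, each into cells of equal measure, which generates the Borel sets. Let $\Pi_j$ be the conditional expectations. On the range of $\Pi_j$, the operator $\Pi_j\Gamma\Pi_j$ is a positive doubly stochastic matrix $P$. By compactness, $\Pi_j\Gamma\Pi_j\to\Gamma$ in norm. For large $j$, the mean zero part of $P$ therefore satisfies (7.2), with the bound on the inverse doubled.

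Form $X$ by (3.1) and use the interleaved ordering. Lemma 1 gives $\Psi<\theta$ and

$$\|Q^k\|\le C^Nx^{-2}(1+\beta x)^{-4k},\qquad k\ge0.$$

Since $\cos^2\theta\ge1-4x$ and $\beta>\gamma$, we have $(1+\beta x)^{-4}\le e^{-cx}\cos^{2\gamma}\theta$ for small $\theta$. Thus (1.2) holds as soon as $k\ge C\,(N+\ln(1/x))/x$. As $N\le\exp(C/\theta)$, this proves $k_\gamma(\theta)\le\exp(C/\theta)$ after $C$ has been enlarged. ■
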